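\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{Optimal on-line learning in a discrete state space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\maketitle

\begin{abstract}
\noindent
An $N$-dimensional Ising perceptron is learned from random binary examples by an
arbitrary on-line algorithm with $L^N$ states. For $1\ll L\le N^{o(1)}$ the optimal
learning curve is determined exactly. It reaches the teacher after
$\alpha_c N\ln N/\ln L$ examples, with $\alpha_c\approx1.03$. For fixed $L\ge3$ the
same curve is correct up to one bit per coupling. The case $L=2$ is different: a
finite overlap takes of order $N\ln N$ examples, but identifying the teacher takes
of order $N\ln^2N$.
\end{abstract}

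A student network which learns on-line sees every example once. Whatever it is to
know about the teacher at the end of training must be carried from one example to
the next in its couplings. If each of the $N$ couplings has only $L$ values, they
have to hold both the present estimate of the teacher and the evidence for the next
correction. We ask how many examples this restriction costs.

For the Ising perceptron the problem was raised by Kinzel and Urbanczik \cite{KU}.
They argued that no finite overlap with the teacher can be reached for $L=2$, found
that a truncated Hebb rule works for $L$ of order $\sqrt N$, and conjectured that
this scaling is optimal. Particular algorithms with continuous or discrete hidden
couplings have since been analysed \cite{SW,RK,Bal}. Bounds which hold for all
algorithms are known for simpler data. Braverman, Garg and Woodruff \cite{BGW} proved
that finding the majority of a stream of coin tosses needs logarithmic memory.
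Closest to the present work, Wu, Wang and Deng \cite{WWD} determined, up to constant
factors, the risk of estimating a Gaussian mean with a given number of states. There
a bounded number of bits per coordinate costs a factor $\ln N$ in examples. Their
proof uses Fisher information and the van Trees inequality, which do not apply to a
discrete teacher with noiseless outputs. Here we obtain the optimal learning curve of
the Ising perceptron, constants included, and show that two values per coupling are
qualitatively worse than three.

We take $N$ odd and draw the teacher $B$ uniformly from $\{-1,1\}^N$. The inputs
$\xi^t$ are independent and uniform on $\{-1,1\}^N$, with labels
$\sigma^t=\sign(B\cdot\xi^t)$. An on-line algorithm has a state $J^t$ in a set of
size $L^N$. It starts from a fixed state, updates by
$J^t=f_t(J^{t-1},\xi^t,\sigma^t)$, and finally decodes $J^T$ into an estimate
$\tilde B\in\{-1,1\}^N$. These maps are arbitrary and may be random. Let $T_L(R)$ be
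the least $T$ for which some algorithm achieves $\tilde B\cdot B\ge RN$ with
probability at least $1/2$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function,
and $F=\phi/\Phi$. With $v=1-r^2$ define
\begin{gather}
\psi(r)=r\artanh r,\qquad
\Omega(r)=\frac2v\int dz\,\phi(z)\,\frac{\phi(rz/\sqrt v)^2}{\Phi(rz/\sqrt v)},
\nonumber\\
\alpha(R)=\int_0^R\frac{\psi'(r)}{2\Omega(r)}\,dr. \label{curve}
\end{gather}
Our first result is that, for every fixed $0<R\le1$ and $N\to\infty$,
\begin{align}
T_L(R)&\ge\bigl(\alpha(R)-o(1)\bigr)\frac{N\ln N}{\ln L}
&&\text{if }2\le L\le N, \label{lower}\\
T_L(R)&\le\bigl(\alpha(R)+o(1)\bigr)\frac{N\ln N}{\ln(L/2)}
&&\text{if }3\le L\le N^{o(1)}. \label{upper}
\end{align}
The bounds coincide when $L\le N^{o(1)}$ grows with $N$, however slowly. They hold
for any fixed success probability in $(0,1)$, so there is then a sharp transition to
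$\tilde B=B$ at $\alpha_c=\alpha(1)$. Numerical integration gives
$\alpha_c\approx1.03$.

Our second result concerns $L=2$. For large $N$, uniformly in $1/2\le R\le1$ and up
to absolute constant factors,
\begin{equation}
T_2(R)\asymp N\ln N\,\ln\min\Bigl\{N,\frac2{1-R}\Bigr\}. \label{two}
\end{equation}
Thus $T_2(1)\asymp N\ln^2N$, whereas $T_3(1)\asymp N\ln N$. For fixed $0<R<1$ we also
obtain $T_2(R)\ge(\frac\pi4\psi(R)-o(1))N\log_2N$.

A few properties of these functions will be needed. The function $\Omega$ is
nondecreasing, with $\Omega(0)=2/\pi$. Indeed, if $h$ is a Brownian motion in the
time $r^2$, then $p=\phi(h/\sqrt v)/\sqrt v$ and $p'=\Phi(h/\sqrt v)$ are
martingales, and $\Omega$ is the mean of the convex function $2p^2/p'$. The region
$|rz|\le\sqrt v$ contributes at least a constant times $v^{-1/2}$ to $\Omega$, while
$\psi'\le2/v$. So $\alpha_c$ is finite. Symmetrizing the integral and using
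$4\Phi(u)\Phi(-u)\ge e^{-2u^2/\pi}$ \cite{Wil} gives
\[
\Omega(r)\le\tfrac2\pi\,v^{-1/2}\bigl(1-(\tfrac4\pi-1)r^2\bigr)^{-1/2}
\le\tfrac2\pi\,v^{-2/\pi}.
\]
Let $s(r)=\int_0^r\artanh$, so that a spin with mean $r$ has entropy $\ln2-s(r)$.
This is a power series in $r^2$ with positive coefficients, starting with $r^2/2$.
Since $\ln2-s(r)\le v^{1/\ln4}\ln2$ \cite{Top} and $1/\ln4>2/\pi$, we have
\begin{equation}
(\ln2-s(r))\,\Omega(r)\le\tfrac2\pi\ln2. \label{bounded}
\end{equation}

We begin with the lower bounds. The plan is to measure how much better the history
of the student is explained by $B$ than by a copy $Y$ in which a small fraction $\tau$
of the couplings is flipped. An overlap $r$ forces the log-likelihood ratio up to
about $2\tau N\psi(r)$. On the other hand, it grows by at most about
$4\tau(\ln L-s(r))\Omega(r)/\ln N$ per example.

Let $U$ be the uniform law and $\theta$ the step function. The vectors
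$x^t=\sigma^t\xi^t$ have law $P_B(x)=2\theta(B\cdot x)U(x)$, and the labels are
independent of them and of $B$. Fixing the labels and the random choices of the
algorithm at their best values, we may assume that the algorithm is deterministic and
reads only the $x^t$. We write $H$, $I$ and $D$ for entropy, mutual information and
relative entropy, and use the same symbol for a measure and its products. Two standard
facts are
\begin{equation}
|\E x|^2\le2\bigl(N\ln2-H(x)\bigr),\qquad
\E_\nu f\le D(\nu\|\nu')+\ln\E_{\nu'}e^f. \label{standard}
\end{equation}
The first, for $x\in\{-1,1\}^N$, follows from $s(r)\ge r^2/2$ and subadditivity. For
the second, and for the inequalities of Pinsker, Hoeffding and Bernstein, see
\cite{BLM}.

The factor $\ln N$ comes from the following estimate. Let $S_0$ be fixed, let $S_t$
be a function of $t$, $S_{t-1}$ and $x^t$ for $t\le k$, and put $S_t=S_k$ for $t>k$.
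Suppose that $x^1,\dots,x^k$ have a law of the form
$\nu=\chi(S_k)\prod_t\chi_t(x^t)$, and set $K=D(\nu\|U)$. Let
$1\le\ell_0<\ell_1\le k$, and let $w_1,\dots,w_k$ be numbers such that the mean of
$w_t^2$ over any $\ell_0$ or more consecutive times is at most $\bar w$. Put
$V=N^{-1/2}\sum_tw_tx^t$ and $g=\E_\nu[V|S_k]$. Then, with $\|g\|^2=\E_\nu|g|^2$,
\begin{equation}
\sqrt N\,\|g\|\le\sqrt{\frac{2\bar w\,\Sigma}{\ln(\ell_1/\ell_0)}}
+\sqrt{8\bar wkK},\qquad\Sigma=\sum_{t=1}^{k+\ell_1}H(S_t). \label{memory}
\end{equation}
This is a relative of the Fisher information bound of \cite{WWD}, where the final
state is also frozen. We need the sharp constant and the freedom to tilt by $\chi$.

The proof uses the quantities $I_{jt}=I(x^j;S_t|S_{j-1})$ introduced in \cite{BGW}.
Under $\nu$ the future depends on the past only through the present state. Hence
$I_{jt}=H(S_t|S_{j-1})-H(S_t|S_j)$, and the sum over $j\le\min(t,k)$ is at most
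$H(S_t)$. So for some lag $\ell\in[\ell_0,\ell_1]$ the sum
$I_\ell=\sum_{j\le k}I_{j,j+\ell-1}$ satisfies
$\ell I_\ell\le\Sigma/\ln(\ell_1/\ell_0)$. The Markov property also shows that the
numbers $d_j=N\ln2-H(x^j|S_{j-1})$ add up to $K$, and that the martingale
$g_t=\E_\nu[g|x^{\le t}]$ is a function of $S_t$. For $t=j+\ell-1$, the first part of
(\ref{standard}) yields
\begin{align*}
\E_\nu[g\cdot x^j]&=\E_\nu[(g_t-g_{j-1})\cdot x^j]+\E_\nu[g_{j-1}\cdot x^j]\\
&\le\|g_t-g_{j-1}\|\sqrt{2(I_{jt}+d_j)}+\|g\|\sqrt{2d_j},
\end{align*}
and the same bound holds for the absolute value. Martingale increments are orthogonal,
so $\sum_jw_j^2\|g_{j+\ell-1}-g_{j-1}\|^2\le\ell\bar w\|g\|^2$. By Cauchy--Schwarz,
\[
\sqrt N\|g\|^2=\sum_jw_j\E_\nu[g\cdot x^j]
\le\|g\|\Bigl(\sqrt{2\ell\bar w(I_\ell+K)}+\sqrt{2k\bar wK}\Bigr),
\]
which proves (\ref{memory}).

To control the posterior of the teacher we use the pinning method \cite{Mon,RT}. A
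pinning $\Pi$ of size $\kappa$ consists of a number $p$ uniform on
$\{0,\dots,\kappa-1\}$, of $p$ independent uniform sites, and of the values of $B$ at
these sites. It is not shown to the algorithm. If $p$ and the sites are independent
of $(B,\mathcal O,\mathcal O')$, then
\begin{equation}
\begin{gathered}
\E\bigl|\E[B|\Pi,\mathcal O,\mathcal O']-\E[B|\Pi,\mathcal O]\bigr|^2
\le\frac{2N}\kappa I(B;\mathcal O'|\mathcal O),\\
\E\|\Cov(B|\Pi,\mathcal O)\|_{\rm op}\le2N/\sqrt\kappa.
\end{gathered}\label{pin}
\end{equation}
Indeed, by Pinsker's inequality site $i$ contributes at most
$2I(B_i;\mathcal O'|\Pi,\mathcal O)$ to the first expression. Regard $i$ as the next
pinned site and sum over $p$ with the chain rule. Taking $\mathcal O'=B_j$ and summing
over $j$ bounds the mean squared Frobenius norm of the covariance by $2N^2/\kappa$,
which gives the second line.

Now fix $0<\eps\le1/10$ and put
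\[
k=\lceil N^{1-\eps}\rceil,\quad\kappa=\lceil N^{1-\eps/2}\rceil,\quad
\ell_0=\lceil N^\eps\rceil,\quad\ell_1=\lceil N^{1-2\eps}\rceil,\quad
\tau=N^{-2\beta}.
\]
The positive constants $c,C$ depend only on $\eps$ and may change from line to line.
We take $\beta>0$ so small in terms of $\eps$ that the finitely many powers of
$N^\beta$ met below are absorbed by the factors $N^{-c}$. Assume $T\le N\ln^2N$ and,
adding idle steps if necessary, cut the examples into blocks of length $k$. A quantity
attached to each block is called \emph{negligible} if its mean absolute values, summed
over the blocks, are $O(N^{1-c})$. A bound $kN^{-c}$ per block is sufficient for this.

Let $\Pi$ have size $\kappa$ and put $m^t=\E[B|\Pi,J^t]$. For any vector $e$ which is
determined by $(\Pi,J^t)$ and has $|e|^2\le N$, (\ref{pin}) gives
\begin{equation}
\E\bigl(e\cdot(B-m^t)/N\bigr)^2\le2/\sqrt\kappa. \label{conc}
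\end{equation}
Let $Y$ arise from $B$ by flipping each site at rate one for a time $\tau$,
independently of everything else. Then $Y'=e^{2\tau}Y$ has conditional mean $B$.

Consider one block, and count time from its beginning. We condition on
$\mathcal F=(\Pi,J^0)$ and write $m=m^0$, $r=|m|/\sqrt N$ and $v=1-r^2$. All claims
about the block refer to the event $v\ge N^{-\beta}$. We shall compare $P_B$ with a
family of measures which is exponential in the teacher. For $b\in[-2,2]^N$ let
\[
u=\frac{m\cdot x}{\sqrt{vN}},\qquad z_b=\frac{(b-m)\cdot x}{\sqrt{vN}},\qquad
M=\frac{\sqrt{\ln N}}{20}.
\]
Let $\bar u$ be $u$ clipped to $[-M,M]$, and define $\hat u$ by requiring that
$F(\hat u)$ be $F(\bar u)$ rounded up to a multiple of $1/N$. As
$ce^{-u^2}\le-F'(u)\le1$, we have $|\hat u-\bar u|\le N^{-1/2}$ and
$F(\hat u)\le2M$ for large $N$. The weight $w=F(\hat u)/\sqrt v$ is thus at most
$N^\beta$ and takes at most $N^2$ values. Define
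\begin{equation}
G_b(x)=2U(x)\Phi(\hat u)
\exp\Bigl(\frac{w\,(b-m)\cdot x}{\sqrt N}-\frac{w^2|b-m|^2}{2N}\Bigr), \label{G}
\end{equation}
as well as $Z(b)=\sum_xG_b(x)$ and the probability law $Q_Y=G_{Y'}/Z(Y')$.

Call $b\in\{B,Y'\}$ typical if $|m\cdot(b-m)|\le N^{7/8}$. By (\ref{conc}) and
Chebyshev's inequality this fails with probability $O(N^{-c})$. We claim that
\begin{equation}
Z(b)\le1+N^{-c},\qquad\E_{P_B}w^2\le\Omega(r)+o(1) \label{gauss}
\end{equation}
for typical $b$ and $B$ respectively. Under $U$ the variance of $z_b$ is then at most
$2$, and that of $z_B$ is $1+O(N^{-1/8}/v)$. Lindeberg's replacement method puts
$(u,z_b)$ within Wasserstein distance $O(N^{-1/6}v^{-1/2})$ of the Gaussian pair with
the same covariance. Deleting the off-diagonal entry costs a further
$O(N^{-1/16}v^{-1/2})$. In $Z(b)$ we may clip $z_b$ at $\pm10M$ with an error
$O(e^{-5M^2})$, because $\E e^{5M|z_b|}\le2e^{25M^2}$. After $\hat u$ is replaced by
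$\bar u$, the integrand has Lipschitz constant $N^{1/20+o(1)}$. So we may pass to
independent Gaussians and undo the clipping, and the result is $\E\,2\Phi(\bar u)=1$.
In the same way, smoothing the step $\theta(u+z_B)$ over a width $N^{-1/32}$, we find
that $\E_{P_B}w^2$ is within $o(1)$ of the Gaussian mean of
$2\Phi(u)F(\bar u)^2/v$. This is at most $\Omega(r)+2F(M)^2/v$, and
$F(M)\le N^{-c}$. Thus (\ref{gauss}) holds. Summing over the values of $w$ shows that
$Z(b)\le2N^2$ for all $b$. Hence $k\ln^+Z(B)$ and $k\ln^+Z(Y')$ are negligible.

Next we show that the knowledge already acquired takes up part of the state space.
Call a state $j$ \emph{close} at time $t$ if it has positive probability given $\Pi$
and if $m^t(j)=\E[B|\Pi,J^t=j]$ satisfies $|m^t(j)-m|\le N^{1/2-\eps/8}$. Let
$\mathcal N_t$ be the number of close states. With $\varrho=1-N^{-\eps/16}$ put
$\Lambda_j=\prod_i(1+\varrho B_im^t_i(j))$. Given $\Pi$, the teacher has density at
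most $2^\kappa$ with respect to $U$, so $\E\sum_j\Lambda_j\le2^\kappa L^N$. For a close
state,
\[
\ln\Lambda_j\ge\sum_i\ln(1+\varrho B_im_i)-N^{1-\eps/16}.
\]
Given $\mathcal F$, the last sum has mean at least
$\varrho\sum_is(m_i)\ge\varrho Ns(r)$. Therefore $\ln^+\mathcal N_t$ exceeds
$N(\ln L-s(r))$ by at most a nonnegative variable of mean $O(N^{1-c})$.

The actual state is close at almost all times. Let
$m^*=\E[B|\mathcal F,x^1,\dots,x^k]$. An example carries at most $\ln2$ of information
on $B$, so (\ref{pin}) gives $\E|m^*-m^0|^2\le2Nk/\kappa$ and
$\E|m^k|^2\le\E|m^t|^2+2Nk/\kappa$. Since $m^0$ and $m^t$ are conditional
expectations of $m^*$, it follows that
\[
\E|m^t-m^0|^2\le2\bigl(\E|m^0|^2-\E|m^k|^2\bigr)+12Nk/\kappa,
\]
without any restriction on $v$. The bracket telescopes over the blocks. By Markov's
inequality, the number of times in a block at which the state is not close is
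negligible. Let $S_t$ consist of $J^t$ and the number of such times up to $t$, and put
\[
w_t=w(x^t),\qquad W=(S_k,w_1,\dots,w_k),\qquad V=N^{-1/2}\sum_tw_tx^t.
\]
Because of the rounding, $H(W,V)\le CN\ln N$.

The next step is that $W$ hardly distinguishes the perceptron from its linearization.
Writing $D_W$ for the relative entropy between the images of two measures under $W$, we
claim that
\begin{equation}
D_W(P_B\|G_B)\quad\text{is negligible.} \label{linear}
\end{equation}
It is at least $-k\ln Z(B)$, so an upper bound on its mean suffices. The weight which
$G_B$ gives to a block depends on the examples only through $(W,V)$. Its conditional
law given $(W,V)$ therefore does not depend on $B$. Let $\Pi'$ be a fresh pinning of
size $k$, and let $\mathcal G_t=(\mathcal F,W,V,\Pi',x^{<t})$. Conditioning on $\Pi'$
can only reduce information about $B$, so data processing and the chain rule give
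\begin{equation}
\E D_W(P_B\|G_B)\le\E D_{W,V}(P_B\|G_B)
\le\sum_t\Bigl(\E\ln\frac{P_B(x^t)}{G_B(x^t)}-I(B;x^t|\mathcal G_t)\Bigr).
\label{cancel}
\end{equation}

To evaluate this, let $B'$ be drawn from the posterior $\mu$ given $\mathcal G_t$,
which has mean $m'$ and covariance $\Gamma$. Let $\delta_t$ be the Kolmogorov distance
between the law of $(B'-m')\cdot x^t/\sqrt N$, at fixed $x^t$, and the centred Gaussian
of variance $v$. We need a version of Sudakov's theorem on typical projections
\cite{Sud}, namely
\begin{equation}
k^{-1}\textstyle\sum_t\E\delta_t\le N^{-c}. \label{sud}
\end{equation}
Let $\chi(x)=\E_\mu\exp({\rm i}\zeta(B'-m')\cdot x/\sqrt N)$, and let $x^{(i)}$ be $x$
with site $i$ flipped. Expansion to first order gives
\[
\sum_i|\chi(x)-\chi(x^{(i)})|^2\le a:=C(\zeta^2\|\Gamma\|_{\rm op}+\zeta^4)/N.
\]
A real function $f$ obeying such a bound for all $x$ satisfies
$\ln\E_Ue^{\lambda(f-\E_Uf)}\le a\lambda^2$ \cite[Ch.~5]{BLM}. By (\ref{standard}),
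the mean of $|\chi(x^t)-\E_U\chi|$ given $\mathcal G_t$ is then at most
$C\sqrt{a(1+D_t)}$, where $D_t$ is the relative entropy from $U$ of the conditional law
of $x^t$. We have $\sum_t\E D_t\le k\ln2+H(W,V)\le CN\ln N$, and
$\E\|\Gamma\|_{\rm op}\le2N/\sqrt k$ by (\ref{pin}) for $\Pi'$. Further,
$\E_U\chi=\E_\mu\prod_i\cos(\zeta(B'_i-m'_i)/\sqrt N)$ differs from $e^{-v\zeta^2/2}$
by at most
\[
C\zeta^4/N+\zeta^2\,\E_\mu\bigl||B'-m'|^2/N-v\bigr|.
\]
The last factor has mean $O(N^{-c})$. This follows from (\ref{conc}) and from
$\E|m'-m|^2\le4Nk/\kappa$, which is implied by (\ref{pin}) with
$\mathcal O'=(x^1,\dots,x^k,\Pi')$. Altogether, by Cauchy--Schwarz,
\[
k^{-1}\textstyle\sum_t\E|\chi(x^t)-e^{-v\zeta^2/2}|\le(|\zeta|+\zeta^4)N^{-c}.
\]
Esseen's inequality \cite{Fel} bounds $\delta_t$ by
$C\int_0^\Xi|\chi(x^t)-e^{-v\zeta^2/2}|\,d\zeta/\zeta+C/(\Xi\sqrt v)$. Taking for
$\Xi$ a small power of $N$ proves (\ref{sud}).

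Now write $\hat F=F(\hat u)$ and $y(B')=B'\cdot x^t/\sqrt{vN}$. If $y$ is Gaussian with
unit variance and any mean $u'$, concavity of $\ln\Phi$ gives
\[
\E\,\theta(y)e^{-\hat Fy}=\Phi(u'-\hat F)e^{-\hat Fu'+\hat F^2/2}
\le\Phi(\hat u)e^{-\hat F\hat u-\hat F^2/2}.
\]
The case $u'=0$ shows that the right side is at least $c/M$. Under $\mu$ the same
bound holds up to $2\delta_t$. The second part of (\ref{standard}), with
$e^f=\theta(y)e^{-\hat Fy}$, therefore yields
\[
I(B;x^t|\mathcal G_t)\ge
\E\bigl[-\ln\Phi(\hat u)-\hat F\,(y(B)-\hat u)+\hat F^2/2\bigr]-CM\,\E\delta_t.
\]
Comparing with (\ref{G}), the term with index $t$ in (\ref{cancel}) is at most
\[
\E[\hat F(u-\hat u)]
+\E\Bigl[\frac{\hat F^2}2\Bigl(\frac{|B-m|^2}{vN}-1\Bigr)\Bigr]+CM\,\E\delta_t.
\]
In the first term, $u-\hat u\le N^{-1/2}$ unless $u>M$, in which case
$\hat F\le N^{-c}$; also $\E_{P_B}|u|\le2/\sqrt v$. The other terms are controlled by
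(\ref{conc}) and (\ref{sud}). This proves (\ref{linear}).

It remains to compare $G_B$ with $G_{Y'}$. After flipping for a time $\tau'\le\tau$,
let $b$ be the current configuration multiplied by $e^{2\tau'}$. This process leads
from $B$ to $Y'$ and has the generator
$\mathcal Lf=\sum_i[f(b^{(i)})-f(b)+2b_i\partial_if]$. Denote averages over
$G_b(\cdot|W)$ by $\langle\cdots\rangle$ and put $X_i=-2b_iV_i$. From (\ref{G}),
\begin{equation}
-\mathcal L\ln G_b(W)=2e^{4\tau'}\sum_tw_t^2
-\sum_i\ln\bigl\langle e^{X_i-\langle X_i\rangle}\bigr\rangle. \label{gen}
\end{equation}
We average this over $W\sim P_B$ at fixed $B$ and $b$. Let $\bar\nu$ be the law of a
block obtained by drawing $W$ from $P_B$ and then the examples from $G_b(\cdot|W)$. Let
$\nu$ be $\bar\nu$ conditioned on $w_1,\dots,w_k$. It has the form required for
(\ref{memory}), with $g=\langle V\rangle$.

Its relative entropy $K=D(\nu\|U)$ is small. The law $G_b(\cdot|W)$ is $U(\cdot|W)$
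tilted by $e^\varphi$, where $\varphi=(b-m)\cdot V$. Let $\nu_0$ be defined like
$\bar\nu$ but without this tilt. Then $D(\nu_0\|U)\le k\ln2$ and, by Jensen's
inequality,
\[
D(\bar\nu\|U)\le k\ln2+\E_{\bar\nu}\varphi-\E_{\nu_0}\varphi.
\]
Since $\ln\E_Ue^{\pm2\varphi}\le CkN^{2\beta}$, (\ref{standard}) bounds the right side
by $\frac12D(\bar\nu\|U)+CkN^{2\beta}$. Conditioning on the weights adds at most
$2k\ln N$ on average. So $K$ has mean at most $CkN^{2\beta}$.

For any random variable $X$ and $0<\eta\le1/3$,
\begin{equation}
\ln\bigl\langle e^{X-\langle X\rangle}\bigr\rangle\ge
\frac{1-3\eta}2\bigl\langle\min(X^2,\eta^2)\bigr\rangle
-\frac{\langle X\rangle^2}{2(1-\eta)}. \label{elem}
\end{equation}
If $|\langle X\rangle|\ge\eta$ the right side is negative and there is nothing to
prove. Otherwise, average $e^X\ge1+X+\frac{1-\eta}2\min(X^2,\eta^2)$ and use
$\ln(1+a+y)\ge a-\frac{a^2}{2(1-\eta)}+\frac y{1+2\eta}$, valid for $|a|\le\eta$ and
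$0\le y\le\eta$.

We take $\eta^2=N^{-3\eps/4}$ and treat the $w_t$ as fixed numbers. Under $U$ the
$X_i$ are then independent, with variance $\varsigma=4e^{4\tau'}\sum_tw_t^2/N$ and
fourth moment at most $3\varsigma^2$. Hoeffding's lemma and (\ref{standard}) give
\[
\sum_i\E_\nu\min(X_i^2,\eta^2)\ge N\varsigma-3N\varsigma^2/\eta^2-\eta^2\sqrt{NK}.
\]
Inserted in (\ref{elem}), the term $N\varsigma$ cancels the first term of (\ref{gen}).
So the mean of (\ref{gen}) is at most $(2+o(1))\E\|g\|^2+kN^{-c}$.

For typical $B$, (\ref{gauss}) and Hoeffding's inequality show that the condition on
the weights in (\ref{memory}) holds with $\bar w=(1+\eps)\Omega(r)$, except with a
probability smaller than any power of $1/N$. This exception is harmless, as
$|V|\le kN^\beta$. For atypical $B$ we use $\bar w=N^{2\beta}$, and the contribution is
negligible. Finally, for $t\le k$,
\[
H(S_t)\le\ln(2k+2)+\ln^+\mathcal N_t+\nu(J^t\text{ is not close})\,N\ln L.
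\]
The number of times at which the state is not close is part of $S_k$, so it has the
same law under $\bar\nu$ as under $P_B$. The $\ell_1$ frozen states add
$O(\ell_1N\ln N)$ to $\Sigma$. Hence the mean of $\Sigma/N$ is at most
$k(\ln L-s(r))$ plus a negligible term which does not depend on $b$. We square
(\ref{memory}), using $(a+a')^2\le(1+\eps)a^2+Ca'^2$, and integrate (\ref{gen}) over
$\tau'$. Since
\[
D_{J^k}(P_B\|Q_Y)\le D_W(P_B\|G_B)+\E_{P_B}\ln\frac{G_B(W)}{G_{Y'}(W)}+k\ln Z(Y')
\]
and $(1+\eps)^2/(1-3\eps)<1+8\eps$, we arrive at
\begin{equation}
\E\bigl[D_{J^k}(P_B\|Q_Y)\bigm|\mathcal F,B\bigr]\le
4\tau(1+8\eps)k\,\frac{\ln L-s(r)}{\ln N}\,\Omega(r)+\text{negligible}.
\label{block}
\end{equation}

We can now put the blocks together. Returning to absolute time, let
$r_n=|m^{nk}|/\sqrt N$ for $0\le n\le T/k$. Consider a deterministic barrier
$\bar r_n$, with $\bar r_0>0$ independent of $N$ and $1-\bar r_n^2\ge N^{-\beta}$,
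such that
\begin{equation}
\psi(\bar r_{n+1})-\psi(\bar r_n)\ge\frac{2(1+8\eps)k}{N\ln N}
\max_{0\le r\le\bar r_n}\,(\ln L-s(r))\Omega(r). \label{barrier}
\end{equation}
We show that the event $\mathcal A$ that $r_n>\bar r_n$ for some $n$ has probability
$o(1)$. Let $\hat n$ be the first such $n$, or $T/k$ if there is none, and let
$\mathcal H=(\Pi,J^k,J^{2k},\dots,J^{\hat nk})$. Define $Q(\mathcal H|Y)$ by giving the
pinned sites uniform values and using the law $Q_Y$ of each block for its examples.
Its total mass is at most one. Put
\[
\Lambda=\ln\frac{P(\mathcal H|B)}{Q(\mathcal H|Y)}
=\ln\frac{P(B|\mathcal H)}{P(Y|\mathcal H)}
+\ln\frac{P(\mathcal H|Y)}{Q(\mathcal H|Y)},
\]
where the second form holds because $B$ and $Y$ are both uniform.

The pinning contributes at most $\kappa\ln2$ to $\Lambda$. Given $B$, $Y$ and the past,
the contribution $\Lambda'$ of a block has mean $D_{J^k}(P_B\|Q_Y)$. It also satisfies
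$\E e^{-\Lambda'}\le1$ and
$\E e^{\Lambda'}\le(\sum_xP_B(x)^2/Q_Y(x))^k\le\exp(CkN^{2\beta})$, so its second
moment is at most $Ck^2N^{4\beta}$. The martingale part of $\Lambda$ thus has root mean
square $O(\sqrt{Tk}\,N^{2\beta})=o(\tau N)$. As $Y$ is independent of $\mathcal H$
given $B$, (\ref{block}) and (\ref{barrier}) imply
\begin{equation}
\E[1_{\mathcal A}\Lambda]\le
2\tau N\,\E\bigl[1_{\mathcal A}(\psi(\bar r_{\hat n})-\psi(\bar r_0))\bigr]+o(\tau N).
\label{above}
\end{equation}
This holds equally for any other event determined by $\mathcal H$.

For the opposite bound, the second term of $\Lambda$ has mean at least $-1$ on any
event. Fix $\mathcal H$ and let $\tilde m=\E[B|\mathcal H]$ and
$\tilde r=|\tilde m|/\sqrt N$. In terms of entropies at this value of $\mathcal H$, the
first term has mean
\begin{align*}
H(Y)-H(B)&=H(Y|B)-H(B|Y)\ge\sum_i\bigl(H(Y_i|B_i)-H(B_i|Y_i)\bigr)\\
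&=\sum_i\bigl(s(\tilde m_i)-s(e^{-2\tau}\tilde m_i)\bigr)
\ge2\tau N\psi(e^{-2\tau}\tilde r).
\end{align*}
The last step uses convexity of the summand in $\tilde m_i^2$, and $rs'(r)=\psi(r)$.
Summing (\ref{conc}) over the blocks gives
$\E\max_n|m^{nk}\cdot(B-m^{nk})|\le N^{5/6}$. So after removing from $\mathcal A$ a set
of histories of probability $o(1)$, we have
$\tilde m\cdot m^{\hat nk}/N\ge r_{\hat n}^2-N^{-1/8}$ there, and hence
$\tilde r\ge\bar r_{\hat n}-N^{-1/8}/\bar r_0$. Below the barrier
$\psi'\le2N^\beta$, and so
\[
\E[1_{\mathcal A}\Lambda]\ge2\tau N\,\E[1_{\mathcal A}\psi(\bar r_{\hat n})]-o(\tau N).
\]
Comparison with (\ref{above}) gives $P(\mathcal A)\psi(\bar r_0)=o(1)$. By (\ref{conc})
with $e=\tilde B$, the final overlap is therefore at most $\bar r_{T/k}+N^{-1/8}$ with
probability tending to one.

Both lower bounds follow by choosing the barrier. Since $\Omega$ is nondecreasing,
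(\ref{barrier}) holds for $\alpha(\bar r_n)=\eps+(1+8\eps)nk\ln L/(N\ln N)$. Taking
$\eps$ small proves (\ref{lower}) for $R<1$, and by monotonicity for $R=1$. For $L=2$,
(\ref{bounded}) allows $\psi(\bar r_n)=\eps+(1+8\eps)\frac4\pi nk/(N\log_2N)$. Thus,
for large $N$,
\[
T_2(R)\ge\frac\pi4\,\frac{\psi(R)-2\eps}{1+8\eps}\,N\log_2N
\qquad\text{whenever }1-R^2\ge N^{-\beta}.
\]
Small $\eps$ gives the bound stated for fixed $R$. With $\eps=1/20$, and monotonicity
for larger $R$, we obtain the lower half of (\ref{two}).

We turn to the algorithm which achieves (\ref{upper}). It uses the modulation function
of Kinouchi and Caticha \cite{KC}, shares a pool of counters among the sites as in
\cite{WWD}, and lets Wald's sequential test \cite{Wald} decide how long each site is
observed. Such tests are also used in adaptive sensing \cite{MN}. The state consists of
an estimate $\tilde B$, initially $(1,\dots,1)$, and of
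\[
n_c=\lfloor2(1-\eps)N\ln(L/2)/\ln N\rfloor=o(N)
\]
counters with $N^{1/2+o(1)}$ values each. This leaves a factor of at least
$e^{\eps N/3}$ in the number of states, which serves as scratch space.

Suppose that $\tilde B$ is held fixed and has overlap $r+o(1)$, where $r\in[0,1)$ is
known. Let $w$ now be $v^{-1/2}F(r\tilde B\cdot x/\sqrt{vN})$, rounded to a multiple of
$1/\ln N$. A \emph{measurement} of duration $\Delta$ at site $i$ is the number
\[
\Delta r\tilde B_i+N^{-1/2}\textstyle\sum_tw(x^t)x^t_i,
\]
where the sum runs over $\lfloor\Delta N/\Omega(r)\rfloor$ examples. The same examples
serve $n_c$ sites. To find its law, note that by symmetry among the correct sites and
among the wrong sites, $\sqrt N\,\E[wx]$ is a linear combination of $B$ and $\tilde B$.
The central limit theorem for the two fields gives
\[
\E[w\,\tilde B\cdot x]/\sqrt N\to0,\qquad\E[w\,B\cdot x]/\sqrt N\to v\Omega(r),
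\qquad\E w^2\to\Omega(r).
\]
Hence $\sqrt N\,\E[wx_i]=\Omega(r)(B_i-r\tilde B_i)+o(1)$. By Bessel's inequality
$\sum_{i<j}(\E[w^2x_ix_j])^2=O(1)$, and each symmetry class contains of order $N^2$
pairs, so $\E[w^2x_ix_j]=O(1/N)$. As $w$ has bounded moments, the measurements at any
two sites are asymptotically independent Gaussians, with mean $\Delta B_i$ at site $i$
and variance $\Delta$. By Kolmogorov's inequality a counter confined to
$\pm\sqrt N\ln N$ overflows with probability $o(1)$.

Choose levels $0=R_0<R_1<\dots<R_p<1$ and put $y_j=\artanh R_j$. In stage $j$, site $i$
starts a walk at $y=\tilde B_iy_j$, adds measurements until $|y|\ge y_{j+1}$, and takes
$\sign y$ as its new estimate. Between stages a site thus needs only one bit. For
$\Delta\to0$ the walk $B_iy$ becomes a Brownian motion with unit drift. Since
$e^{-2B_iy}$ is a martingale, the mean of $B_i\tilde B_i$ on first reaching $|y|=y_j$
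is $\tanh y_j=R_j$. By Wald's identity the mean time to get there is
$y_jR_j=\psi(R_j)$. The exit times of the Gaussian walk converge to the Brownian ones
and have uniformly exponential tails. So we can fix a small $\Delta$, then a cap on the
number of measurements per stage, and then a finite grid for storing $y$, such that all
these means are reproduced as accurately as we wish.

Divide the sites into a fixed number of equal groups, so many that the walks of one
group fit into the scratch space. In each stage the groups are treated in turn. A pass
measures all unfinished sites of the current group, $n_c$ at a time, and $\tilde B$ is
updated when the group is finished. The total number of passes is bounded independently
of $N$. By induction over the passes, pairwise asymptotic independence and Chebyshev's
inequality show that the empirical law of the walks in each group converges in
probability to the law of the single-site process. In particular the overlap converges
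to a known value $r$, as was assumed, and this value lies between the overlaps before
and after the stage. Incompletely filled sets of counters waste only
$O(N)=o(N^2/n_c)$ examples. With probability tending to one, an overlap of at least
$R_p-\eps$ is therefore reached within
\[
\frac{N^2}{n_c}\Bigl(\eps+\sum_{j<p}\frac{\psi(R_{j+1})-\psi(R_j)}{\Omega(R_j)}\Bigr)
\]
examples. For finely spaced levels the sum tends to $2\alpha(R_p)$. This proves
(\ref{upper}) for $R<1$. Sequential stopping matters here: a test of fixed length would
take $\pi/2$ times as long for small $R$, and four times as long for $R\to1$.

The last errors are removed by looking only at misclassified examples. Suppose that
$\tilde B$ is wrong at no more than $d$ sites, $d\ge1$. An example is misclassified only
if the field of the correct sites is smaller in modulus than that of the wrong ones,
which has probability $O(\sqrt{d/N})$. Moreover
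\[
\E\bigl[\theta(-\tilde B\cdot x)\,x_i\bigr]
=\tfrac12\E\bigl[\xi_i(\sign B\cdot\xi-\sign\tilde B\cdot\xi)\bigr]
=\tfrac12c_N(B_i-\tilde B_i),
\]
where $c_N\sim\sqrt{2/(\pi N)}$. We \emph{test} site $i$ by summing
$\theta(-\tilde B\cdot x)\tilde B_ix_i$ over $t$ examples, and flip it if the sum is
below $-tc_N/2$. By Bernstein's inequality the test fails with probability at most
$\delta\le1/2$ for some
\begin{equation}
t=O\bigl(\sqrt{dN}\ln(1/\delta)\bigr). \label{test}
\end{equation}

Let the fraction of wrong sites be at most $\delta$, where $\delta\ge1/N$ is small. Test
all sites, $n_c$ at a time, with $d=2\delta N$ and failure probability $\delta^3$. Here
$t=O(N)$, so by Hoeffding's inequality overflow is rarer than any power of $1/N$ and can
be included in this probability. The bound $d$ remains valid as long as at most
$\delta^2N$ tests have failed. By Markov's inequality that number is exceeded with
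probability at most $\delta$. So $O(\sqrt\delta\ln(1/\delta)N^2/n_c)$ examples replace
$\delta$ by $\delta^2$. We start from a small constant $\delta$, supplied by the
sequential tests, and repeat until $\delta<1/N$. The failure probabilities sum to
$O(\delta)$, and the numbers of examples to $O(\sqrt\delta\ln(1/\delta)N^2/n_c)$. Since
$\delta$ is arbitrary, (\ref{upper}) holds for $R=1$ as well.

For $L=2$ there is no room beside the estimate, and the counters must be kept in the
couplings which have not yet been set. Let there be $y\ge\frac12\log_2N$ of these,
initially $y=N$, and read $\tilde B_i$ as $1$ at such sites. We set half of them by the
test (\ref{test}), with $d=2y$ and failure probability $\delta\ge1/(4N)$, using the
other half as counters. The mean number of misclassified examples during a test is
$O(y\ln(1/\delta))=O(y^2)$. Counters confined to $\pm y^3$ therefore overflow with a
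probability far below $\delta$, and of order $y/\ln y$ of them are available. Halving
$y$ thus takes $O(\sqrt{yN}\ln y\,\ln(1/\delta))$ examples, and all halvings together
take $O(N\ln N\ln(1/\delta))$.

If $1-R\ge N^{-1/2}$, take $\delta=(1-R)/16$ and stop when $y\le(1-R)N/4$. With
probability at least $3/4$ no more than $(1-R)N/4$ tests fail. Then $d=2y$ was valid
throughout, and the overlap is at least $R$. For larger $R$, take $\delta=1/(4N)$ and
stop when $y<\frac12\log_2N$. With probability at least $3/4$ no test fails. The
remaining couplings then step cyclically through their $2^y\le\sqrt N$ configurations,
one step for each misclassified example. Any $\tilde B\ne B$ errs with probability at
least $c_N$, so with probability at least $3/4$ the teacher is found within $O(N)$
further examples. This completes the proof of (\ref{two}).

For fixed $R<1$ the clock of the last algorithm fits into $O(\ln N)$ couplings which are
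never set, and the state can itself serve as the student. It is then a fixed map
$J'=f(J,\xi,\sigma)$ on $\{-1,1\}^N$. So the impossibility of a finite overlap asserted
in \cite{KU} holds for all algorithms using $o(N\ln N)$ random examples, but fails at
order $N\ln N$. The argument given there averages uniformly over the teachers with a
given overlap, and this need not be the law of the teacher given the state. As to the
conjecture on the synaptic depth, (\ref{lower}) shows that learning from $O(N)$ examples
requires $L$ to grow as a power of $N$. The scale $\sqrt N$ reappears as the size of the
counters in the optimal algorithm.

We have not determined the leading constant for fixed $L$. For $L\ge3$ the remaining gap
between $\ln L$ and $\ln(L/2)$ corresponds to the bit per coupling which stores the
estimate. The optimal curve for $L$ a fixed power of $N$ is also not given by our
results, since a finite fraction of the sites must then be observed at once.

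\end{document}
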